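# Finite Termination of a Symmetric Rank-one Method with Function Values on Maxima of Convex Quadrics

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a secant equation with function values that is exact on convex functions whose graph is a quadric, such as $\|Ax+b\|+c^Tx$. Among differentiable strictly convex functions it is exact on no others. It leads to a randomized symmetric rank-one (SR1) method that minimizes the maximum of $m$ such functions of $n$ variables over a compact set, from values and subgradients of the maximum alone. In exact arithmetic, with exactly solved subproblems, the method stops at a minimizer after at most $m(n+3)$ evaluations with probability one, without knowing $m$. In the worst case $mn$ evaluations are necessary. Finite termination on this class is impossible without function values and, when $m$ is unknown, impossible without randomization. A restarted deterministic version converges locally and $R$-superlinearly at nondegenerate smooth minimizers and at nonsmooth minimizers of elliptic cone type.

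**Keywords:** Symmetric rank-one update, Modified secant equation, Finite termination, Nonsmooth convex minimization, Oracle complexity.

## 1. Introduction

The problem studied here is

$$\min_{x\in X} f(x), \tag{1}$$

where $f$ is convex on an open convex set $\Omega\subseteq\mathbb R^n$ and $X\subset\Omega$ is nonempty and compact. One *evaluation* at $x\in\Omega$ returns $f(x)$ and one subgradient $g$.

Quasi-Newton methods impose $B_{k+1}s_k=y_k$, with $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. On a quadratic, the SR1 update preserves all earlier equations of this kind, so it terminates without line searches unless it breaks down (Davidon, 1968). This hereditary property underlies the convergence theorems of Conn et al. (1991) and Khalfan et al. (1993).

To bring in function values, Wei et al. (2006) corrected $y_k$ using

$$\psi_k=2\big(f(x_k)-f(x_{k+1})\big)+(g_k+g_{k+1})^Ts_k,$$

and Modarres et al. (2010) studied SR1 with such a correction. Their model is still quadratic. We ask whether function values can make SR1 exact on a larger class.

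Finite termination is known for polyhedral functions (Kelley, 1960), homogeneous functions (Jacobson and Oksman, 1972) and conic functions, which are quadratics divided by the square of an affine function (Davidon, 1980). None of these classes contains all maxima of two convex quadratics. For maxima of smooth functions, suitable assumptions give linear convergence from first-order information (Han and Lewis, 2023; Zhang and Sra, 2025), and faster convergence from curvature information (Mifflin and Sagastizábal, 2005; Lewis and Wylie, 2019). We know of no earlier first-order black-box method that terminates finitely on maxima of convex quadratics.

Our approach is to apply SR1 to the equation of the graph of $f$. Function values then serve two purposes: they supply a weight that makes the secant equation exact, and they reveal which evaluations came from the same hidden piece. This determines the cost of exact minimization of a maximum of $m$ quadric functions up to the factor $1+3/n$.

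Section 2 states the algorithms. Section 3 proves termination, Section 4 the lower bounds, and Section 5 a convergence rate beyond quadrics. Throughout, arithmetic and subproblem solutions are exact.

## 2. Description of algorithms

Write $z=(1,x,t)\in\mathbb R^{n+2}$ and $Q[z]=z^TQz$. We call $\varphi:\Omega\to\mathbb R$ a *quadric function* if it is affine or if

$$\varphi(x)=\min\{t:\ \|Rz\|\le a^Tz\},\qquad Q=aa^T-R^TR,\quad \operatorname{rank}Q\ge3. \tag{2}$$

In the second case we call $\varphi$ *curved*. Convex quadratics are quadric functions. So are

$$\|Ax+b\|+c^Tx,\qquad \frac{\|Ax+b\|^2}{c^Tx+c_0},\qquad -\sqrt{1-\|Ax+b\|^2}$$

on their open domains of convexity, except that the first may degenerate to a maximum of two affine functions. The $\ell_\infty$ penalty functions of second-order cone programs and of convex quadratically constrained quadratic programs are thus maxima of quadric functions.

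An evaluation at $x$ gives the vectors

$$z(x)=(1,x,f(x)),\qquad p(x)=(g^Tx-f(x),\,-g,\,1).$$

They satisfy

$$p(x)^Tz(x')=f(x')-f(x)-g^T(x'-x)=:D(x',x)\ge0.$$

Our secant equation, for a symmetric matrix $B$ of order $n+2$, is

$$Bz(x)=\mu(x)\,p(x). \tag{3}$$

If it holds at two points with positive divergences $D$, symmetry forces

$$\frac{\mu_{k+1}}{\mu_k}=\frac{D(x_{k+1},x_k)}{D(x_k,x_{k+1})}=\frac{s_k^Ty_k-\psi_k}{s_k^Ty_k+\psi_k}.$$

So $\psi_k$ enters as a weight. If eq.(3) holds at three points with nonzero weights, then

$$D(x,x_0)D(x_0,x_1)D(x_1,x)=D(x,x_1)D(x_1,x_0)D(x_0,x). \tag{4}$$

For plane conics, eq.(4) is the classical relation between three tangents (see Segre, 1955).

We compute the weights from two *base points* $x_0,x_1$. Put

$$v_0=\frac{p_0}{p_0^Tz_1},\qquad v_1=\frac{p_1}{p_1^Tz_0},\qquad B_0=v_0v_1^T+v_1v_0^T. \tag{5}$$

At a further point with data $z,p$, put

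$$v=\frac{(v_0+v_1)^Tz}{p^T(z_0+z_1)}\,p,\qquad r=Bz-v,\qquad d=B[z]=r^Tz. \tag{6}$$

For a parameter $\eta\ge0$, the update is

$$B_+=B-\frac{rr^T}{d+\eta}. \tag{7}$$

It is applied only when $d>0$. With $\eta=0$ it is the SR1 update for $B_+z=v$.

The model defined by $B$ is

$$M_B(x)=\min\{t:(1,x,t)\in K_B\},\qquad K_B=\{z:\ B[z]\ge0,\ (v_0+v_1)^Tz\ge0\}.$$

Each $B$ has the form $aa^T-R^TR$ with $a=(v_0+v_1)/\sqrt2$. Hence $K_B$ is a second-order cone and $M_B$ is convex. The first model is the maximum of the tangent planes at $x_0$ and $x_1$, and updates can only raise it.

### Quadric SR1 Algorithm (QSR1)

*Step 0.* Given $\eta\ge0$, evaluate at $x_0,x_1$ and set $B=B_0$.

*Step 1.* Minimize $M_B$ over $X$, evaluate at the minimizer $x$, and compute eq.(6).

*Step 2.* If $d\le\sqrt\eta$, return $x$. Otherwise apply eq.(7) and go to Step 1.

For a maximum of several pieces, we keep *groups* of points, each with its own model, and a *pool* of unassigned points. Here $\eta=0$.

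### Bundle Quadric SR1 Algorithm (BQSR1)

*Step 0.* Start with no groups, an empty pool and $U=\Omega$.

*Step 1.* Draw $x$ from any probability density on $U$, which may depend on the past. Evaluate at $x$.

*Step 2.* Use the first rule that applies.

- If a pool point has the same subgradient, the two points form a *complete* group. Its model is their tangent plane.
- If eq.(4) holds with the base points of a group, add $x$ to that group.
- If eq.(4) holds with two pool points, make them the base points of a new group and add $x$.
- Otherwise put $x$ in the pool.

Adding a point includes applying eq.(7) if $d>0$. A group with $n+2$ points is also *complete*.

*Step 3.* Unless a group has just become complete, go to Step 1.

*Step 4.* Let $\hat x$ minimize over $X$ the maximum $M$ of all group models. Evaluate at $\hat x$. If $f(\hat x)=M(\hat x)$, return $\hat x$.

*Step 5.* Let $U$ be the set of $x\in\Omega$ at which $f(\hat x)+\hat g^T(x-\hat x)$ exceeds the model of every complete group. Go to Step 1.

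**Remark 1** The outer loop follows Kelley (1960), and random points avoid exceptional sets as in gradient sampling (Burke et al., 2005). The points of a group need not be close together. Each update costs $O(n^2)$ operations.

## 3. Finite Termination of QSR1 and BQSR1 Algorithms

We begin with the properties of a single piece.

**Lemma 1** Let $\varphi$ be a curved quadric function with matrix $Q$, and form $z(x),p(x)$ from $\varphi$.

(a) A homogeneous polynomial that vanishes at $z(x)$ for all $x$ in a set of positive measure is divisible by $Q[z]$.

(b) For every $x$ and every subgradient, $Qz(x)=\mu(x)p(x)$ with $\mu(x)\ge0$. Moreover, $\mu(x)>0$ wherever $\varphi$ is differentiable.

(c) If $\varphi'\ne\varphi$ is a quadric function, then $Q[(1,x,\varphi'(x))]\ne0$ for almost every $x$.

**Proof 1** The constraint in eq.(2) is tight at the minimum, so $Q[z(x)]=0$. The form $Q$ is irreducible because its rank is at least three. It involves $t$, since otherwise it would vanish identically.

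(a) A polynomial not divisible by $Q$ is coprime to it. Their resultant with respect to $t$ is then a nonzero polynomial in $x$, whose zero set is null. In particular, a nonzero linear form vanishes at $z(x)$ only on a null set, and $\varphi$ is not affine.

(b) At a point of differentiability, $Qz(x)$ is orthogonal to $z(x)$ and to its $n$ partial derivatives. These span $p(x)^\perp$. Hence $Qz=\mu p$, where $\mu$ is the last entry of $Qz$. The equation extends to all subgradients, because they are convex combinations of limits of gradients (Rockafellar, 1970, Theorem 25.6).

The Cauchy–Schwarz inequality gives $\mu(x)D(x',x)=z(x')^TQz(x)\ge0$. Since $D(x',x)>0$ for some $x'$, we have $\mu\ge0$. By (a), $\mu>0$ almost everywhere.

If $\mu(x)=0$, symmetry gives $D(x,x')=0$ for almost every $x'$. Almost every gradient is then a subgradient at $x$. Since $\varphi$ is not affine, it cannot be differentiable at $x$.

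(c) Suppose the expression vanishes on a set of positive measure. If $\varphi'$ is affine, $Q$ vanishes on a hyperplane and has rank at most two. Otherwise (a) gives $Q=\lambda Q'$. Each form has at most one positive eigenvalue and at least two negative ones, so $\lambda>0$. For almost every $x$, both $\varphi(x)$ and $\varphi'(x)$ are then roots of $t\mapsto Q[(1,x,t)]$ with positive derivative. A polynomial of degree at most two has at most one such root, so $\varphi=\varphi'$. $\square$

The next lemma is the hereditary property. It needs no condition on the steps or the denominators.

**Lemma 2** Let $\varphi$ be a curved quadric function, differentiable at $x_0,x_1$ with different gradients. Scale $Q$ by a positive factor so that $z_0^TQz_1=1$. Starting from $B_0$, process arbitrary points by eq.(7) with $\eta=0$, skipping those with $d=0$. Then at every stage:

(a) $E=B-Q$ is positive semidefinite and annihilates $z_0$, $z_1$ and the vectors $z$ of all processed points;

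(b) $d\ge0$, and at most $n$ updates are ever performed;

(c) $M_B\le\varphi$ on $\Omega$, with equality at every $x$ where $B[z(x)]=0$.

**Proof 2** Different gradients imply $D(x_0,x_1)>0$ and $D(x_1,x_0)>0$. By Lemma 1(b), the scaling is possible and $Qz_i=v_i$.

The denominator in eq.(6) is positive, since a supporting plane touching the graph at both base points would make their gradients equal. Multiplying $Qz=\mu p$ by $z_0+z_1$ now shows that $v=Qz$.

Initially $Ez_0=Ez_1=0$. Let $N=\{h:v_0^Th=v_1^Th=0\}$. This is the $Q$-orthogonal complement of the span of $z_0,z_1$, and that span contains a positive direction of $Q$. Since $Q$ has at most one positive eigenvalue, $E[h]=-Q[h]\ge0$ on $N$. Thus $E\succeq0$ and $\operatorname{rank}E\le n$.

At a new point, $r=Ez$ and $d=E[z]\ge0$. If $d=0$, then $Ez=0$. Otherwise

$$E_+=E-\frac{Ezz^TE}{z^TEz}$$

is positive semidefinite, annihilates $z$ and $\ker E$, and has smaller rank. This proves (a) and (b).

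Since $B\succeq Q$ and $v_i^Tz(x)\ge0$, the graph lies in $K_B$. Hence $M_B\le\varphi$. If $B[z(x)]=0$, then $Bz(x)=\mu(x)p(x)$, and there are two cases.

- If $\mu(x)>0$, the inequality $h^TBz(x)\ge0$ for $h\in K_B$ shows that $M_B$ dominates the tangent plane at $x$.
- If $\mu(x)=0$, then $v_0^Tz(x)=0$. The tangent plane at $x_0$, which $M_B$ dominates, is then exact at $x$.

In both cases $M_B(x)=\varphi(x)$. $\square$

Now let $f=\max(f_1,\dots,f_m)$, where the *pieces* $f_i$ are distinct quadric functions. Call $x$ *regular* if exactly one piece is active there, that piece is differentiable at $x$, and $Q_j[z(x)]\ne0$ for every other curved piece $f_j$. By Lemma 1(c), almost every point is regular.

**Lemma 3** Fix regular points $x_0,x_1$. The following hold for almost every $x$.

(a) $\nabla f(x)=\nabla f(x_0)$ if and only if $x$ and $x_0$ lie on the same affine piece.

(b) If the gradients at $x,x_0,x_1$ are pairwise different, eq.(4) holds if and only if the three points lie on the same curved piece.

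**Proof 3** The "if" statements are immediate, using Lemma 1(b).

(a) Equal gradients imply $p_0^Tz(x)=0$. On a curved piece this happens only on a null set. An affine piece on which it happens is the tangent plane at $x_0$, so it is active there.

(b) Divide eq.(4) by $D(x_0,x_1)D(x_1,x_0)$ to obtain

$$(v_0^Tz)(p^Tz_1)-(v_1^Tz)(p^Tz_0)=0. \tag{8}$$

Recall that $v_0^Tz_1=v_1^Tz_0=1$ and $v_i^Tz_i=0$. Suppose eq.(8) holds, with pairwise different gradients, on a subset of one piece having positive measure.

If that piece is affine, $p$ is constant and $(p^Tz_1)v_0-(p^Tz_0)v_1=\lambda p$ for some $\lambda$. Both $p^Tz_i$ are positive. Multiplication by $z_1$ gives $\lambda=1$, while multiplication by $z_0$ gives $\lambda=-1$. This is impossible.

So the piece is curved, with matrix $Q$. Multiply eq.(8) by $\mu$ and apply Lemma 1. For some $\lambda$ and all $z\in\mathbb R^{n+2}$,

$$(v_0^Tz)(z_1^TQz)-(v_1^Tz)(z_0^TQz)=\lambda Q[z].$$

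Assume $Q[z_1]\ne0$. Taking $z=z_1$ gives $\lambda=1$. Taking $z=\alpha z_0+h$ with $v_0^Th=v_1^Th=0$ gives

$$-\alpha^2Q[z_0]-\alpha z_0^TQh=\alpha^2Q[z_0]+2\alpha z_0^TQh+Q[h].$$

Hence $Q[z_0]=z_0^TQh=Q[h]=0$. Thus $Q$ vanishes on the hyperplane $v_0^Tz=0$, contradicting its rank.

Therefore $Q[z_1]=0$, and by symmetry $Q[z_0]=0$. By regularity, both base points lie on this piece. $\square$

We can now prove the main result.

**Theorem 1**

(a) Let $f$ be a curved quadric function, differentiable at $x_0,x_1$ with different gradients. Then QSR1 with $\eta=0$ returns a solution of eq.(1) after at most $n+3$ evaluations.

(b) Let $f$ be a maximum of $m$ quadric functions. With probability one, BQSR1 returns a solution of eq.(1) after at most $m(n+3)$ evaluations.

**Proof 4** (a) By Lemma 2, the two base evaluations are followed by at most $n$ updates and one evaluation with $d=0$. At that point,

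$$f(x)=M_B(x)=\min_XM_B\le\min_Xf.$$

(b) Given the past, a drawn point avoids any prescribed null set almost surely. We may therefore assume that every drawn point is regular and satisfies Lemma 3 with all earlier drawn points. By Lemma 1(a), we may also assume that the first $n+2$ vectors $z$ drawn on each curved piece are linearly independent.

By induction and Lemma 3, Step 2 sorts the points correctly. An affine piece receives a complete group at its second point. A curved piece receives a group at its third point, and its later points join that group.

By Lemma 2, every group model lies below its piece. A complete curved group has $B=Q$, because $B-Q$ annihilates a basis. Its model then equals its piece, by Lemma 2(c).

Thus $M\le f$, so a point returned in Step 4 is optimal. If Step 4 does not stop, $f(\hat x)>M(\hat x)$, and $U$ is an open neighborhood of $\hat x$. On $U$, the subgradient inequality shows that $f$ exceeds every completed piece. No completed piece is therefore sampled again.

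Each piece consequently receives at most $n+2$ drawn points. Step 4 runs once per completed piece, and it stops if all pieces are complete. The total is at most $m(n+2)+m$. $\square$

**Remark 2** The proof shows that $m$ may be replaced by the number of pieces actually sampled. It uses no strong convexity, uniqueness of the minimizer, or condition on the active gradients.

No other choice of weights can extend eq.(3) to more differentiable strictly convex functions.

**Theorem 2** Let $f$ be differentiable and strictly convex on $\Omega$. Suppose that, for every three points, some symmetric matrix satisfies eq.(3) at all three with nonzero weights. Then $f$ is a quadric function.

**Proof 5** Eq.(4) holds for all triples. Fix $x_0$, and put $\mu(x_0)=1$ and $\mu(x)=D(x,x_0)/D(x_0,x)$ elsewhere. By eq.(4), $\mu(x)p(x)^Tz(x')$ is symmetric in $x,x'$.

Since $f$ is not affine, the vectors $z(x)$ contain a basis. Define $Q$ by $Qz=\mu p$ on that basis. Then $Q$ is symmetric, and testing against the basis gives $Qz(x)=\mu(x)p(x)$ for every $x$.

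Hence $Q[z(x)]=0$, with derivative $2\mu>0$ in $t$, so $f$ is smooth. Differentiating twice along a direction $h$ gives $Q[\dot z]=-\mu\,h^T\nabla^2f\,h\le0$. Thus $Q$ is negative semidefinite on the hyperplane $p(x)^\perp$.

For $x\ne x'$ we have $z(x)^TQz(x')>0$. So $Q$ has exactly one positive eigenvalue, and the graph lies in one of the two convex halves of $\{Q[z]\ge0\}$. Each $p(x)$ is nonnegative on that half, which gives the formula in eq.(2). The rank is at least three because a strictly convex graph is not contained in two hyperplanes. $\square$

## 4. Optimality of BQSR1 Algorithm

In this section $\Omega=\mathbb R^n$ and $X$ is the unit ball. The oracle returns the gradient of the first active piece. A method may choose its points by any measurable rule.

The next lemma uses conditioning on adaptive matrix-vector products, a standard device in lower bounds (compare Braverman et al., 2020).

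**Lemma 4** Let $q(x)=\frac12S[(1,x)]$, where the symmetric matrix $S$ of order $n+1$ has a probability density supported on the positive definite matrices. Almost surely, the first $n$ evaluation points of a deterministic method differ from the minimizer of $q$.

**Proof 6** By absolute continuity, it suffices to take $S$ Gaussian and argue on the event $S\succ0$. An evaluation reveals exactly $S(1,x)$. Let $V_k$ be the span of the first $k$ vectors $(1,x)$. The minimizer $c$ satisfies $(1,c)\parallel\zeta:=S^{-1}e_0$, where $e_0$ is the first coordinate vector. We show inductively that $\zeta\notin V_k$ almost surely for $k\le n$. This is clear for $k=0$.

Condition on the first $k<n$ answers. Then $S$ is a nondegenerate Gaussian on an affine space with directions $\{E=E^T:EV_k=0\}$. The space $V_{k+1}$ is now fixed, so we may choose $h\ne0$ orthogonal to it.

Consider any $S\succ0$ in the affine space with $\zeta\notin V_k$. Also $S^{-1}h\notin V_k$, since $h^TS^{-1}h>0$. Choose $b\perp V_k$ with $b^T\zeta\ne0$ and $b^TS^{-1}h\ne0$. The rational function $h^TS^{-1}e_0$ has nonzero derivative in the direction $bb^T$. It is therefore nonzero almost everywhere on the affine space, which gives $\zeta\notin V_{k+1}$. $\square$

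**Theorem 3**

(a) For every randomized method using fewer than $mn$ evaluations and every $\epsilon>0$, there is a maximum of $m$ strongly convex quadratics on which it returns the minimizer with probability at most $\epsilon$.

(b) For every randomized method using only subgradients, there is a maximum of two affine functions on which it stops at a minimizer with probability zero.

(c) No deterministic method that is not given a bound on $m$ stops at a minimizer of every finite maximum of affine and convex quadratic functions.

**Proof 7** (a) Count the returned point as an evaluation point, repeating it if necessary. Put $\beta=\epsilon/m$. We construct random positive, strongly convex quadratics $q_i$, with minimizers $c_i$ in the interior of $X$. Writing $F_i=\max(q_1,\dots,q_i)$, we require that:

- $F_i(c_i)=q_i(c_i)$, so $c_i$ is the unique minimizer of $F_i$;
- the first $in$ points of the run on $F_i$ avoid $c_i$ with probability at least $1-(i-1)\beta$.

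Lemma 4, applied with the random choices of the method fixed, gives $q_1$.

Given the construction up to $i$, choose $\sigma>0$ so that those $in$ points avoid the closed ball of radius $\sigma$ about $c_i$ with probability at least $1-i\beta$. Consider the positive, strongly convex quadratics that lie strictly below $q_i$ outside this ball, have a minimizer in the interior of $X$, and exceed $F_i$ at that minimizer. For small $\kappa>0$, the quadratic

$$\tfrac12\big(q_i+q_i(c_i)\big)+\kappa$$

is an interior point of this set. Draw $q_{i+1}$ from a Gaussian conditioned on the interior. Its minimizer lies in the ball.

Fix $q_1,\dots,q_i$ and the random choices of the method. If the first $in$ points avoid the ball, their answers are unchanged on $F_{i+1}$ and do not depend on $q_{i+1}$. Later answers can be computed from evaluations of $q_{i+1}$. By Lemma 4, the next $n$ points almost surely avoid $c_{i+1}$.

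This completes the induction. Averaging over $F_m$ gives the required function.

(b) Take $f(x)=|e^Tx-\alpha|$, with $e$ a unit vector and $\alpha$ uniform on $(-1,1)$. Every answer is $\pm e$. With its random choices fixed, the method has only countably many possible outputs, so it succeeds only for a null set of $\alpha$. Fubini's theorem gives the claim.

(c) On $f(x)=\max(\|x\|^2+e^Tx,\ \|x\|^2-e^Tx)$, the method must stop and return $0$. Let $\tilde f$ be the maximum of $e^Tx$ and the finitely many tangent planes it received. By strict convexity of $f$, the run on $\tilde f$ is identical. Every plane taken at a nonzero point is negative at $0$, so $\tilde f=e^Tx$ near $0$. Hence $0$ does not minimize $\tilde f$. $\square$

## 5. Convergence Rate of Restarted QSR1 Algorithm

We next show that the update remains useful when the graph is only close to a quadric. Let $x_*$ minimize $f$ on $\Omega$, and write $u=x-x_*$ and $w=t-f(x_*)$. For some $L\ge1$, assume the following.

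(i) The function $f$ is convex and $L$-Lipschitz for $\|u\|\le1/L$.

(ii) There its graph satisfies

$$\Psi(u,w):=2\delta w+w^2-2w\,c^Tu-u^TAu+\Gamma(u,w)=0,$$

where $\delta\ge0$, $\|c\|\le L$ and $I/L\preceq A\preceq LI$.

(iii) The remainder is $C^1$, with $\Gamma(0)=0$ and $\|\nabla\Gamma(u,w)\|\le L\|(u,w)\|^2$ for $\|u\|\le1/L$, $|w|\le1$.

For a positive definite Lipschitz Hessian, take $\Psi=(2+w)(t-f(x))$, which has $\delta=1$.

A nonsmooth example is a convex function $f=h+\|F\|$, where $h,F$ have Lipschitz derivatives, $F(x_*)=0$, and $F'^TF'-\nabla h\nabla h^T\succ0$ at $x_*$. Take $\Psi=(t-h)^2-\|F\|^2$, which has $\delta=0$.

**Theorem 4** Under Assumptions (i)–(iii), there is $\rho_*\in(0,1)$, depending only on $n$ and $L$, with the following property. Let $0<\rho\le\rho_*$, $\|\bar x-x_*\|\le\rho$, and let $e$ be a unit vector. Run QSR1 with

$$X=\{x:\|x-\bar x\|\le\rho\},\qquad x_0=\bar x+2\rho e,\qquad x_1=\bar x-2\rho e,\qquad \eta=\rho^{4/5}.$$

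The run is well defined, uses at most $2n+3$ evaluations, and returns $x$ with $\|x-x_*\|\le\rho^{12/11}$.

**Proof 8** All constants below depend only on $n$ and $L$, and $\rho$ is small.

*Scaling.* Put $\theta=\rho/(\delta+\rho)$, $u=\rho\xi$ and $w=\theta\rho\tau$. The algorithm commutes with this change of variables, so we use $z=(1,\xi,\tau)$. On the graph with $\|\xi\|\le4$, we have $0\le\theta\tau\le L\|\xi\|$. There $\Psi/\rho^2$ and its gradient differ by $O(\rho\|\xi\|^2)$ from

$$Q[z]=2(1-\theta)\tau+\theta^2\tau^2-2\theta\tau c^T\xi-\xi^TA\xi$$

and its gradient. The equation $\Psi=0$ bounds $(1-\theta)\tau$, so $\tau\le C$. By convexity, subgradients are bounded for $\|\xi\|\le3$.

Let $\nu=\frac12\partial_\tau(\Psi/\rho^2)$. On the graph,

$$2\nu\tau=\theta^2\tau^2+\xi^TA\xi+O(\rho\|\xi\|^2),$$

and $\nu=1-\theta$ at $\xi=0$. Differentiating $\Psi=0$ as in Lemma 1(b), we obtain

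$$Q[z]=O(\rho),\qquad Qz=\nu p+O(\rho),\qquad 0\le\nu\le C,\qquad \nu\tau\ge\|\xi\|^2/C. \tag{9}$$

The form $Q$ is negative semidefinite on $\tau=0$, so it has at most one positive eigenvalue.

*The secant data.* We have $e^T\xi_0\ge1$, $e^T\xi_1\le-1$ and $1/C\le\tau_i\le C$. Hence

$$Q[z_0/\tau_0-z_1/\tau_1]=-A[\xi_0/\tau_0-\xi_1/\tau_1]\le-1/C.$$

Expanding the left side gives $1/C\le z_0^TQz_1\le C$. Rescale $Q$ and $\nu$ so that $z_0^TQz_1=1$. Then eq.(5) is well defined and $v_i=Qz_i+O(\rho)$.

The form $Q$ equals $\frac12+O(\rho)$ at $(z_0+z_1)/2$ and $O(\rho)$ at the graph point below it. These points are therefore at least $1/C$ apart vertically, so $p^T(z_0+z_1)\ge1/C$ for every supporting vector $p$. Equations (6) and (9) now give $v=Qz+O(\rho)$ throughout $X$.

With $W=(z_0,z_1)$, put

$$E=QW(W^TQW)^{-1}W^TQ-Q.$$

As in Lemma 2, $E\succeq0$ and $\operatorname{rank}E\le n$. Also $B_0=Q+E+O(\rho)$.

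*The updates.* Suppose $k\le2n+1$ updates have been made, with data $z^j,v^j$. Let $Z$ and $Y$ have columns $z^j$ and $y^j=B_0z^j-v^j$. Let $G$ be symmetric, with $G_{ij}=(y^i)^Tz^j$ for $i<j$ and $G_{jj}=(y^j)^Tz^j+\eta$.

The successive Schur complements of $G$ are the denominators $d_j+\eta$. Induction with the block inverse formula therefore gives

$$B=B_0-YG^{-1}Y^T,\qquad \det G=\prod_{j=1}^k(d_j+\eta).$$

This is the compact SR1 form of Byrd et al. (1994), with a diagonal shift.

We have $Y=EZ+O(\rho)$ and $G=Z^TEZ+\eta I+O(\rho)$. Thus $G\succeq Z^TEZ+\eta I/2$, $\|G\|\le C$, and at most $n$ eigenvalues of $G$ exceed $2\eta$. If $k=2n+1$, then

$$\eta^{n+1/2}\le\det G\le C\eta^{n+1},$$

which is false for small $\rho$. So there are at most $2n$ updates.

For every vector $h$,

$$\|G^{-1/2}Y^Th\|\le\|E^{1/2}h\|+C\rho\eta^{-1/2}\|h\|.$$

With $\varepsilon=\sqrt\eta=\rho^{2/5}$, it follows that

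$$P:=B-Q+\varepsilon I\succeq0,\qquad\|P\|\le C. \tag{10}$$

*The subproblems.* Since $Q[(1,0,t)]\ge t^2/C$ for $0\le t\le1$, eq.(10) shows that $(1,0,C'\sqrt\varepsilon)\in K_B$ for a suitable constant $C'$. Every subproblem is therefore feasible. Its objective is bounded below by the tangent plane at $x_0$. It has a bounded solution $\hat z=(1,\xi,\hat t)$ with $\hat t\le C\sqrt\varepsilon$.

*The returned point.* Let $z=(1,\xi,\tau)$ be the final graph point. The stopping test and eq.(10) give $|B[z]|\le C\varepsilon$ and $P[z]\le C\varepsilon$. Hence $\|Pz\|\le C\sqrt\varepsilon$, and

$$Bz=\nu p+O(\sqrt\varepsilon).$$

Write $B=aa^T-R^TR$ as in Section 2. Then $\|R\hat z\|\le a^T\hat z$ and $\|Rz\|\le a^Tz+C\sqrt\varepsilon$, so $\hat z^TBz\ge-C\sqrt\varepsilon$. Since $p^T\hat z=\hat t-\tau$, eq.(9) yields

$$\|\xi\|^2/C\le\nu\tau\le\nu\hat t+C\sqrt\varepsilon\le C\sqrt\varepsilon.$$

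Therefore $\|x-x_*\|\le C\rho^{11/10}\le\rho^{12/11}$. $\square$

**Corollary 1** Under the hypotheses of Theorem 4, restart QSR1 from each returned point, replacing $\rho$ by $\rho^{12/11}$. After $j$ runs, and at most $j(2n+3)$ evaluations, the error is at most $\rho^{(12/11)^j}$.

**Proof 9** The conclusion of Theorem 4 supplies its hypothesis for the next run. $\square$

**Remark 3** Faster rates are known for smooth functions (Khalfan et al., 1993). Corollary 1 allows a nonsmooth minimizer, is uniform in $\delta$, and assumes nothing about independence of the steps, boundedness of the matrices or the size of the denominators.

## 6. Conclusion

Used as weights in the secant equation, function values carry the hereditary property of SR1 from quadratics to quadric functions. They also identify the pieces of a maximum. The worst-case number of evaluations needed to minimize a maximum of $m$ quadric functions exactly, with probability one, lies between $mn$ and $m(n+3)$.

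The bundle algorithm relies on exact equality tests, and we have not analyzed it under rounding errors. The convergence rate of Section 5 is local and covers a single perturbed quadric.
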